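\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\oR}{\mathbb R}
\newcommand{\oN}{\mathbb N}
\newcommand{\oZ}{\mathbb Z}
\newcommand{\rk}{\mathrm{rk_H}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\ls}{\mathrm{ls}}
\newcommand{\ph}[1]{p_{\mathrm{han}}^{(#1)}}

\title{Sharper bounds for the Handelman rank\\ of the maximum stable set problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability number $\alpha$ of a weighted graph is the maximum of a quadratic polynomial over the hypercube, and Handelman's hierarchy approximates it by linear programs. Laurent and Sun showed that, for integer weights, the hierarchy is exact at order $2(\alpha^*-\alpha)+2$, where $\alpha^*$ is the fractional stability number. We show that it is also exact at order $2(2\alpha^*-\rho-\alpha)+3$, where $\rho\ge\alpha^*$ is the edge cover number. The minimum of the two bounds is attained for all possible values of $\alpha^*-\alpha$ and $\rho-\alpha^*$, and we prove both under a weaker assumption on the edge weights. We then address the question of Laurent and Sun on the link with the Lov\'asz-Schrijver hierarchy. The Handelman bound of order 3 equals the bound given by one round of the $N$-operator. In contrast, for every fixed $t\ge2$, the largest Handelman rank of a graph with at most $n$ nodes and $N$-index at most $t$ is $n^{1/2-o(1)}$.
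\end{abstract}

\section{Introduction}

This paper is concerned with linear programming certificates for the stability number of a graph. We consider the hierarchy derived from Handelman's representation of positive polynomials on a polytope \cite{Han88}, which was applied to the maximum stable set problem by Park and Hong \cite{PH12} and by Laurent and Sun \cite{LS14}. We ask at which order it becomes exact. We first recall the hierarchy and the known answers.

\subsection{The Handelman hierarchy}

Let $G=(V,E)$ be a graph with node weights $w\in\oR^V_+$, and let $\alpha(G,w)$ be the largest weight of a stable set. Choose edge weights with
\begin{equation}\label{wmin}
w_{ij}\ge\min\{w_i,w_j\}\quad\text{for all } ij\in E.
\end{equation}
Then $\alpha(G,w)$ is the maximum over $[0,1]^V$ of
$$p_{G,w}=\sum_{i\in V}w_ix_i-\sum_{ij\in E}w_{ij}x_ix_j.$$
Let $H_t$ be the cone generated by the products $x^I(1-x)^J=\prod_{i\in I}x_i\prod_{j\in J}(1-x_j)$, where $I,J\subseteq V$ are disjoint and $|I|+|J|\le t$. The {\em Handelman bound of order $t$} is
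$$\ph{t}(G,w)=\inf\{\lambda:\lambda-p_{G,w}\in H_t\},$$
and the infimum is attained for $t\ge2$. The {\em Handelman rank} $\rk(G,w)$ is the least $t$ for which this bound equals $\alpha(G,w)$. See \cite[Section 2]{LS14} for these facts. In the unweighted case all node and edge weights are 1, and $w$ is dropped from the notation.

\subsection{Known bounds for the Handelman rank}

Let $\FR(G)=\{x\in[0,1]^V: x_i+x_j\le1\ \forall ij\in E\}$, and let $\alpha^*(G,w)$ be the maximum of $w^Tx$ over $\FR(G)$. Laurent and Sun show that $\ph{2}(G,w)=\alpha^*(G,w)$, and they prove the following bound, where $a^+=\max\{a,0\}$.

\begin{theorem}[{\cite[Section 3.2.3]{LS14}}]\label{thmLS}
Let $w\in\oN^V$, assume that $w_{ij}\ge\max\{w_i,w_j\}$ for all $ij\in E$, and let $b\ge\alpha(G,w)$ be an integer. Then $b-p_{G,w}\in H_t$ for $t=2(\alpha^*(G,w)-b)^++2$.
\end{theorem}

Thus $\rk(G,w)\le\delta+2$, where $\delta=2(\alpha^*(G,w)-\alpha(G,w))$ is the {\em defect}. Under the same assumption on the edge weights they show that $\rk(G,w)\le|V|-\alpha(G)+1$. The latter bound also follows from the exactness of the relaxation at order tree-width plus one \cite{WJ04}; see also \cite{BO04}. Tree-width does not explain Theorem \ref{thmLS}, as complete bipartite graphs show.

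Both bounds are analogues of results of Lov\'asz and Schrijver \cite{LS91} on their operator $N$. Let $\ls^{(t)}(G,w)$ be the maximum of $w^Tx$ over $N^t(\FR(G))$. The {\em $N$-index} is the least $t$ with $\ls^{(t)}(G,w)=\alpha(G,w)$. Laurent and Sun note that their bounds are those for the $N$-index shifted by 2. They observe $\ph{3}=\ls^{(1)}$ in numerical tests, and they leave the exact link between the two hierarchies as an open question \cite[Section 4.2]{LS14}.

\subsection{Contribution of the paper}

For $w\in\oN^V$ let $\rho(G,w)$ be the least number of edges and single nodes, repetitions allowed, which cover each node $i$ at least $w_i$ times. Set
$$\gamma=2(\rho(G,w)-\alpha^*(G,w))\ge0,\qquad \beta(G,w)=2\alpha^*(G,w)-\rho(G,w).$$
Our first result (Theorem \ref{thmmain}) is that, under the weaker condition (\ref{wmin}),
$$\rk(G,w)\le\min\{\delta+2,\ \delta-\gamma+3\}.$$
This is best possible for every pair $(\delta,\gamma)$ that occurs. Even for a facet of the stable set polytope the new bound can be $O(\delta^{1/3})$ (Example \ref{extriples}). Condition (\ref{wmin}) allows certificates to be added, and so we also get a bound which holds for all real weights and depends only on the graph (Corollary \ref{corfacet}).

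The inequality $\alpha\le\beta$ goes back to Lov\'asz and Plummer \cite{LP86}. Garg and Philip \cite{GP16} showed that computing $\alpha$ is fixed-parameter tractable in $\beta-\alpha$, and we follow them in using the Gallai-Edmonds decomposition to choose where to branch. Their algorithm also merges sets of nodes, an operation which need not preserve the degree of a certificate. Lemma \ref{lemkey} lets us avoid it.

Our second result (Theorem \ref{thmindex}) determines, up to logarithmic factors, how large the Handelman rank can be for a given $N$-index. We prove that $\ph{3}=\ls^{(1)}$ always holds, so index 1 implies rank at most 3. For any fixed index the rank is $O(\sqrt{\alpha(G)})$. On the other hand, there are graphs with at most $n$ nodes, index 2 and Handelman rank $\Omega(\sqrt n/\log^8n)$. So the shift by 2 fails from the second round on. It does hold as an inequality for the weaker operator $N_0$, provided that $w_{ij}\ge w_i+w_j$ (Proposition \ref{propN0}).

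Section \ref{secpre} collects some elementary tools. Section \ref{secbounds} contains the improvement of Theorem \ref{thmLS}, and Section \ref{seclinks} the comparison with the Lov\'asz-Schrijver hierarchy.

\subsection{Notation}

For $Z\subseteq V$, $\chi^Z$ is its characteristic vector and $x(Z)=\sum_{i\in Z}x_i$. We write $\Gamma(Z)$ for the set of nodes outside $Z$ with a neighbour in $Z$, and $\Gamma[Z]=Z\cup\Gamma(Z)$. The subgraphs induced by $Z$ and by $V\setminus Z$ are $G[Z]$ and $G-Z$. The stable set polytope is $\ST(G)$. The matching number is $\nu(G)$, so that $\rho(G)=|V|-\nu(G)$. All parameters of the graph without nodes are 0. Finally, $(a)_j=a(a-1)\cdots(a-j+1)$.

\section{Preliminaries}\label{secpre}

\subsection{Square-free polynomials on the hypercube}

We identify square-free polynomials with functions on $\{0,1\}^V$, and we multiply them as functions. Then $H_t$ consists of the sums of nonnegative functions that depend on at most $t$ variables each. Consequently, if in $f\in H_t$ each variable is replaced by a $0/1$-valued function of at most $s$ Boolean variables, the result lies in $H_{st}$. By linear programming duality, $\ph{t}(G,w)$ is, for $t\ge2$, the maximum of $L(p_{G,w})$ over the linear functionals $L$ with $L(1)=1$ that are nonnegative on $H_t$.

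The next lemma is a variant of the node deletion argument of \cite{LS14}.

\begin{lemma}\label{lembranch}
Let $t\ge2$.
\begin{itemize}
\item[(i)] For $X\subseteq V$, $\ph{t}(G)\le\ph{t}(G[X])+\ph{t}(G-X)$.
\item[(ii)] For $uv\in E$, $\ph{t+1}(G)\le\max\{\ph{t}(G-u),\ph{t}(G-v)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) holds because $p_{G[X]}+p_{G-X}-p_G\in H_2$. For (ii), let $\lambda$ be the maximum. Setting $x_v=0$ in $\lambda-p_G$ gives $f_0=\lambda-p_{G-v}\in H_t$. Setting $x_v=1$ gives
$$f_1=(\lambda-p_{G-u})|_{x_v=1}+\sum_{j\in\Gamma(u)\setminus\{v\}}x_ux_j\in H_t.$$
Hence $\lambda-p_G=(1-x_v)f_0+x_vf_1\in H_{t+1}$.
\end{proof}

\subsection{Crowns and matchings}

The vertices of $\FR(G)$ are half-integral \cite{NT74}, and therefore
\begin{equation}\label{half}
2\alpha^*(G)=|V|+\max\{|Z|-|\Gamma(Z)|: Z\text{ stable}\}.
\end{equation}
A {\em crown} is a stable set $Z$, possibly empty, such that $\Gamma(Z)$ can be matched into $Z$. We call $G$ {\em reduced} if $|\Gamma(Z)|>|Z|$ for every nonempty stable set $Z$. A node is {\em essential} if all maximum matchings cover it. The following facts are standard in work on vertex covers, apart from the statement on $\ph{t}$.

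\begin{lemma}\label{lemcrown}
\begin{itemize}
\item[(i)] Let $Z$ be a crown and $G'=G-\Gamma[Z]$. Each of $\alpha,\alpha^*,\rho,\beta$ is larger by exactly $|Z|$ on $G$ than on $G'$. Moreover, $\ph{t}(G)\le|Z|+\ph{t}(G')$ for $t\ge2$.
\item[(ii)] Every graph $G$ has a crown $Z$ for which $G-\Gamma[Z]$ is reduced.
\item[(iii)] Let $G$ be reduced. Then $\alpha^*(G)=|V|/2$. Moreover, $\beta(G-v)=\beta(G)-1$ if $v$ is essential, and $\beta(G-v)=\beta(G)$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The set $\Gamma[Z]$ can be partitioned into $|Z|$ edges and single nodes. This gives the upper bounds for $\alpha,\alpha^*,\rho$ and $\ph{t}$. For the lower bounds on $\alpha$ and $\alpha^*$, extend a solution for $G'$ by 1 on $Z$ and 0 on $\Gamma(Z)$. For $\rho$, note that at least $|Z|$ members of any cover meet $Z$, and none of these meets $G'$.

(ii) If $G$ is not reduced, take a minimal nonempty stable set $Z$ with $|\Gamma(Z)|\le|Z|$. If $|Z|=1$, it is a crown. Otherwise minimality gives $|\Gamma(Z)|=|Z|$ and Hall's condition, so again $Z$ is a crown. Its union with a crown of $G-\Gamma[Z]$ is a crown of $G$, and we may iterate.

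(iii) By (\ref{half}), $2\alpha^*(G)=|V|$ and $2\alpha^*(G-v)=|V|-1$. Also $\rho(G-v)$ equals $\rho(G)$ if $v$ is essential, and $\rho(G)-1$ otherwise.
\end{proof}

A graph is {\em factor-critical} if deleting any one node leaves a graph with a perfect matching. We use the following part of the Gallai-Edmonds theorem \cite[Section 3.2]{LP86}. Let $D$ be the set of inessential nodes. Then the components of $G[D]$ are factor-critical. Every maximum matching of $G$ matches $\Gamma(D)$ into $D$ and contains, for each component of $G[D]$, a matching of that component which misses exactly one of its nodes.

\section{Bounds for the Handelman rank}\label{secbounds}

In this section we prove the following strengthening of Theorem \ref{thmLS}.

\begin{theorem}\label{thmmain}
Let $w\in\oN^V$, let the edge weights satisfy (\ref{wmin}), and let $b\ge\alpha(G,w)$ be an integer. Then $b-p_{G,w}\in H_t$ for
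$$t=\min\{2(\alpha^*(G,w)-b)^++2,\ 2(\beta(G,w)-b)^++3\}.$$
Moreover, $\delta-\gamma=2(\beta(G,w)-\alpha(G,w))$ is nonnegative, so that
\begin{equation}\label{mainbound}
\rk(G,w)\le\min\{\delta+2,\ \delta-\gamma+3\}.
\end{equation}
\end{theorem}

The bound (\ref{mainbound}) is attained for all integers $\delta\ge\gamma\ge0$ of equal parity, that is, for all possible pairs. Recall that $\rk(K_n)=n$ \cite{LS14}. For $\gamma=0$ take $K_{\delta+2}$. For $\gamma\ge1$ take the disjoint union of $K_{\delta-\gamma+3}$ and $\gamma-1$ triangles; fixing a maximum stable set in the triangles shows that its rank is at least $\delta-\gamma+3$.

\subsection{The unweighted case}

\begin{proposition}\label{propunw}
For every graph $G$ we have $\ph{3}(G)\le\beta(G)$ and, for every integer $k\ge0$,
$$\ph{2k+3}(G)\le\max\{\alpha(G),\beta(G)-k\}.$$
\end{proposition}

Call an edge {\em good} if both its ends are essential. In a reduced graph, applying Lemma \ref{lembranch}(ii) to a good edge lowers $\beta$ in both branches. The next lemma deals with graphs that have no good edge.

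\begin{lemma}\label{lemkey}
Let $G$ be a nonempty connected reduced graph which is not factor-critical and has no good edge. Then $G$ has an edge $uv$, with $u$ essential and $v$ inessential, with the following property. Let $Z$ be any crown of $G-v$, and set $X=\Gamma[Z]\cup\{v\}$ and $G'=G-X$. Then $G'$ has a good edge, or $\ph{3}(G[X])\le|Z|$.
\end{lemma}

\begin{proof}
The graph $G$ has edges but no good edge, so $D\ne\emptyset$. As $|\Gamma(D)|\le|D|$ and $G$ is reduced, $D$ is not stable. Hence $G[D]$ has a component $K$ with more than one node. Being factor-critical, $K$ is not bipartite and differs from $G$. Choose an edge $uv$ with $v$ in $K$ and $u$ outside $K$. Then $u\notin D$.

Let $Y=\Gamma(Z)\setminus\{v\}$. We have $|Y|\le|Z|$ since $Z$ is a crown of $G-v$, and $|Y|\ge|Z|$ since $G$ is reduced. So there is a perfect matching $M_0$ between $Z$ and $Y$. By Lemma \ref{lemcrown}(i),
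$$\nu(G)=\nu(G-v)=|Z|+\nu(G').$$
Thus, for every maximum matching $M'$ of $G'$, the set $M_0\cup M'$ is a maximum matching of $G$ which misses $v$. It therefore contains a perfect matching of $K-v$. It follows that all nodes of $K$ lying in $G'$ are essential in $G'$, and that $M'$ matches them among themselves. If there are such nodes, then $G'$ has a good edge.

Otherwise $K$ lies inside $X$. Since $Z$ is stable and $K$ is not bipartite, $Y\cup\{v\}$ is not stable. Let $S$ be any stable set of $G[X]$, and pick $y\in(Y\cup\{v\})\setminus S$. As $G$ is reduced, Hall's theorem gives a matching of $Z$ into $(Y\cup\{v\})\setminus\{y\}$. This is a perfect matching of $G[X]-y$. Hence $|S|\le|Z|$, and $S$ has at least $|S|$ neighbours in $X$. So $\alpha(G[X])\le|Z|$ and, by (\ref{half}), $\alpha^*(G[X])=|Z|+\frac12$. Theorem \ref{thmLS} now gives $\ph{3}(G[X])\le|Z|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propunw}]
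Let $n=|V|$. Suppose first that $G$ is reduced and factor-critical. Then $n$ is odd, $\alpha^*(G)=n/2$ and $\rho(G)=(n+1)/2$. So $\beta(G)=\alpha^*(G)-\frac12\ge\alpha(G)$, and both claims follow from Theorem \ref{thmLS}.

Next we prove $\ph{3}(G)\le\beta(G)$ by induction on $n$. The parameter $\beta$ is additive over components. By Lemmas \ref{lembranch}(i) and \ref{lemcrown} we may therefore assume that $G$ is connected and reduced. If no node is essential, then $G$ is factor-critical and we are done. If $u$ is essential, then
$$\ph{3}(G)\le1+\ph{3}(G-u)\le1+\beta(G-u)=\beta(G).$$
This settles the case $k=0$ and shows that $\alpha\le\beta$ for all graphs.

We prove the second claim by induction on $n$, for all $k$ at once. Let $k\ge1$ and write $b(F)=\max\{\alpha(F),\beta(F)-k\}$. If $G$ is the disjoint union of $G_1$ and $G_2$, then $b(G_1)+b(G_2)\le b(G)$, because $\alpha\le\beta$. Using also Lemma \ref{lemcrown}, we may assume that $G$ is connected, reduced and not factor-critical.

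Let $F$ be any reduced graph with at most $n$ nodes. By Lemma \ref{lemcrown}(iii) and the induction hypothesis with $k-1$,
\begin{equation}\label{ess}
\ph{2k+1}(F-u)\le b(F)\quad\text{if $u$ is essential in $F$}.
\end{equation}
By Lemma \ref{lembranch}(ii) it follows that
\begin{equation}\label{good}
\ph{2k+2}(F)\le b(F)\quad\text{if $F$ has a good edge}.
\end{equation}
So we may assume that $G$ has no good edge. Take $uv$ from Lemma \ref{lemkey}, and choose the crown $Z$ of $G-v$ so that $G'$ is reduced. Since $\beta(G)=\beta(G-v)=|Z|+\beta(G')$ and $\alpha(G)\ge|Z|+\alpha(G')$, we have $|Z|+b(G')\le b(G)$.

If $G'$ has a good edge, then (\ref{good}) and Lemma \ref{lemcrown}(i) give $\ph{2k+2}(G-v)\le b(G)$. Also $\ph{2k+2}(G-u)\le b(G)$ by (\ref{ess}). Lemma \ref{lembranch}(ii) then gives $\ph{2k+3}(G)\le b(G)$.

If $G'$ has no good edge, then Lemmas \ref{lembranch}(i) and \ref{lemkey} and the induction hypothesis give
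$$\ph{2k+3}(G)\le\ph{3}(G[X])+\ph{2k+3}(G')\le|Z|+b(G')\le b(G).$$
This completes the induction.
\end{proof}

\begin{remark}
Lemma \ref{lembranch} and Theorem \ref{thmLS} hold with $\ls^{(t-2)}$ in place of $\ph{t}$ \cite{LS91}, and the proof uses nothing else about the hierarchy. Hence the $N$-index of an unweighted graph is at most $\delta-\gamma+1$. For $\gamma\ge2$ this improves the bound $\delta$ of \cite[Theorem 2.13]{LS91}.
\end{remark}

\subsection{The weighted case}

Replacing each node $i$ by $w_i$ twins would lead to the edge weights $w_iw_j$. To reach (\ref{wmin}) we use a different construction. Let $n=|V|$, $m_{ij}=\min\{w_i,w_j\}$ and $\ell=1+\sum_{ij\in E}m_{ij}$. The graph $\widetilde G$ has, for each $i\in V$, a complete bipartite graph with sides $U_i$ and $W_i$, where $|U_i|=\ell+w_i$ and $|W_i|=\ell$. For each $ij\in E$ it also has $m_{ij}$ edges between $U_i$ and $U_j$, called {\em links}. All links are chosen pairwise disjoint.

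\begin{lemma}\label{lemweights}
For $t\ge2$ and edge weights satisfying (\ref{wmin}),
\begin{align*}
\alpha(\widetilde G)&\le n\ell+\alpha(G,w),&\alpha^*(\widetilde G)&\le n\ell+\alpha^*(G,w),\\
\rho(\widetilde G)&\ge n\ell+\rho(G,w),&\ph{t}(\widetilde G)&\ge n\ell+\ph{t}(G,w).
\end{align*}
\end{lemma}

\begin{proof}
Raising edge weights can only lower $\ph{t}(G,w)$, so we assume $w_{ij}=m_{ij}$.

Let $S$ be stable in $\widetilde G$ and let $I=\{i:S\cap U_i\ne\emptyset\}$. Then $S$ avoids $W_i$ for $i\in I$ and misses an end of every link. So $|S|\le n\ell+p_{G,w}(\chi^I)\le n\ell+\alpha(G,w)$.

By duality (see \cite[Section 3.1]{LS14}), $w=\sum_{ij\in E}\lambda_{ij}\chi^{\{i,j\}}+\sum_i\lambda_i\chi^{\{i\}}$ with nonnegative coefficients of sum $\alpha^*(G,w)$. Clearly $\lambda_{ij}\le m_{ij}$. Give weight $\lambda_{ij}/m_{ij}$ to each link between $U_i$ and $U_j$. The uncovered amounts $r_u\in[0,1]$ at the nodes $u\in U_i$ sum to $\ell+\lambda_i$. Give weight $r_u/(\ell+\lambda_i)$ to each edge from $u$ to $W_i$, and weight $r_u\lambda_i/(\ell+\lambda_i)$ to $\{u\}$. This is a fractional cover of $\widetilde G$ of value $n\ell+\alpha^*(G,w)$.

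Partition the nodes of $\widetilde G$ into $\rho(\widetilde G)$ edges and single nodes. Exactly $n\ell$ parts meet $\bigcup_iW_i$, and they cover at most $\ell$ nodes of each $U_i$. The other parts cover at least $w_i$ nodes of each $U_i$, so they project to a cover of $(G,w)$.

Finally, substitute $x_i$ for the variables of $U_i$ and $1-x_i$ for those of $W_i$. This preserves $H_t$ and turns $p_{\widetilde G}$ into $n\ell+p_{G,w}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
By Lemma \ref{lemweights}, $\beta(\widetilde G)\le n\ell+\beta(G,w)$ and $\alpha(\widetilde G)\le n\ell+b$. Theorem \ref{thmLS} and Proposition \ref{propunw}, applied to $\widetilde G$, give $\ph{t}(\widetilde G)\le n\ell+b$ for the two values of $t$ in the minimum. Hence $\ph{t}(G,w)\le b$. Likewise $\alpha(G,w)\le\ph{3}(G,w)\le\beta(\widetilde G)-n\ell\le\beta(G,w)$.
\end{proof}

\begin{example}\label{extriples}
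Let $k\ge4$ and $r=\binom k3$. Take pairwise nonadjacent nodes $a_1,\dots,a_k$. For each triple of them add a triangle, joined to the triple by a perfect matching. The largest stable set containing exactly $s$ of the $a_i$ has size $s+r-\binom s3$, so $\alpha=r+2$. The graph is connected and deleting any edge raises $\alpha$, so $x(V)\le\alpha$ defines a facet of $\ST(G)$ \cite{Chv75}. The $a_i$ can be matched into distinct triangles, which gives $\alpha^*=(k+3r)/2$ and $\nu=k+r$. Hence $\beta=k+r$. Theorem \ref{thmLS} bounds the rank by $\binom k3+k-2$, and Theorem \ref{thmmain} bounds it by $2k-1$.
\end{example}

\subsection{Real weights}

\begin{lemma}\label{lemadd}
Let $P=\{x\ge0: a_k^Tx\le b_k\ \forall k\}$ be a polytope with all $a_k\ge0$, and let $t\ge2$. Assume that $b_k-p_{G,a_k}\in H_t$ for all $k$, where equality holds in (\ref{wmin}). Then $\ph{t}(G,w)\le\max_{x\in P}w^Tx$ for all $w\in\oR^V_+$ and all edge weights satisfying (\ref{wmin}).
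\end{lemma}

\begin{proof}
By duality the maximum is $b=\sum_k\lambda_kb_k$, where $\lambda\ge0$ and $w\le\sum_k\lambda_ka_k$. Let $a|_U$ denote the vector $a$ with its entries outside $U$ replaced by 0. There are $\tau_U\ge0$ of sum 1 with $w=\sum_{k,U}\lambda_k\tau_U\,a_k|_U$. Setting variables to 0 shows that $b_k-p_{G,a_k|_U}\in H_t$. Add these polynomials with the coefficients $\lambda_k\tau_U$. The result has the same affine part as $b-p_{G,w}$. Its coefficient of $x_ix_j$ is at most $\min\{w_i,w_j\}$ for $ij\in E$, because the minimum is superadditive. Hence $b-p_{G,w}\in H_t$.
\end{proof}

Taking $P=\ST(G)$ we obtain a bound that does not depend on the weights.

\begin{corollary}\label{corfacet}
Let $w\in\oR^V_+$ and let the edge weights satisfy (\ref{wmin}). Then $\rk(G,w)$ is at most the largest value of $\min\{\delta+2,\delta-\gamma+3\}$ over the facets $a^Tx\le\alpha(G,a)$ of $\ST(G)$, written with coprime $a\in\oN^V$.
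\end{corollary}

\section{Links to the Lov\'asz-Schrijver hierarchy}\label{seclinks}

We recall the operators of \cite{LS91}. Let $K\subseteq[0,1]^V$ be a polytope. A point $\bar x$ lies in $N(K)$ if there is a symmetric bilinear form $\langle\cdot,\cdot\rangle$ on the affine functions such that $\langle1,f\rangle=f(\bar x)$ for all $f$, $\langle x_i,x_i\rangle=\bar x_i$ for all $i$, and
\begin{equation}\label{Nop}
0\le\langle x_i,f\rangle\le f(\bar x)\quad\text{whenever $f\ge0$ on $K$}.
\end{equation}
If $K\subseteq\FR(G)$, then taking $f=x_j$ and $f=1-x_i-x_j$ shows that $\langle x_i,x_j\rangle=0$ for $ij\in E$. The weaker operator $N_0$ is given by $N_0(K)=\bigcap_vP_v(K)$, where $P_v(K)$ is the convex hull of $\{x\in K:x_v\in\{0,1\}\}$. The polytope $N(\FR(G))$ is obtained from $\FR(G)$ by adding the inequalities $x(C)\le(|C|-1)/2$ for all odd circuits $C$ \cite{LS91}.

\subsection{The first round and the operator $N_0$}

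\begin{proposition}\label{proporder3}
If $w\in\oR^V_+$ and the edge weights satisfy (\ref{wmin}), then $\ph{3}(G,w)=\ls^{(1)}(G,w)$.
\end{proposition}

\begin{proof}
Each node, edge or odd circuit inequality $a^Tx\le b$ has $\alpha^*(G,a)\le b+\frac12$. So Theorem \ref{thmmain} and Lemma \ref{lemadd} give $\ph{3}\le\ls^{(1)}$.

For the converse we use the known correspondence between the odd circuit inequalities and the metric polytope \cite{LPR97}; see also \cite{GL06}. It states that every $y\in N(\FR(G))$ extends to numbers $y_{ij}$, indexed by all pairs and vanishing on $E$, which satisfy the triangle inequalities. Equivalently, on any three nodes the $y_i$ and $y_{ij}$ are the first and second moments of a distribution on $\{0,1\}^3$. These distributions define a functional $L$ which is nonnegative on $H_3$, with $L(1)=1$ and $L(p_{G,w})=w^Ty$.
\end{proof}

\begin{proposition}\label{propN0}
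If $w_{ij}\ge w_i+w_j$ for all $ij\in E$, then, for all $t\ge0$,
$$\ph{t+2}(G,w)\le\max\{w^Tx:x\in N_0^t(\FR(G))\}.$$
\end{proposition}

\begin{proof}
Put $K_t=N_0^t(\FR(G))$. The polytope $\FR(G)$ is closed under lowering a coordinate to 0, and under raising $x_v$ to 1 in a vector that vanishes on $\Gamma(v)$. Both properties pass from $K$ to $P_u(K)$, so all $K_t$ and $P_u(K_t)$ have them.

Let $L$ be nonnegative on $H_{t+2}$ with $L(1)=1$, and set $z_i(L)=L(x_i)-\sum_{j\in\Gamma(i)}L(x_ix_j)$. Then $L(p_{G,w})\le w^Tz(L)^+$, so it suffices to show by induction that $z(L)^+\in K_t$. For $t=0$ this follows from $z_i(L)\le1$ and from $z_i(L)^+\le L(x_i(1-x_j))$ for $ij\in E$.

Let $t\ge1$ and $v\in V$. Normalize $f\mapsto L((1-x_v)f)$ and $f\mapsto L(x_vf)$ to get functionals $L_0$ and $L_1$, which are nonnegative on $H_{t+1}$. (One that vanishes at 1 vanishes identically and is omitted.) Then $z(L)$ is a convex combination of $z(L_0)$ and $z(L_1)$. By induction $z(L_0)^+$ and $z(L_1)^+$ lie in $K_{t-1}$. The first vanishes at $v$. The second vanishes on $\Gamma(v)$, so its $v$-th coordinate can be raised to 1. Thus $z(L)^+$ is dominated by a point of $P_v(K_{t-1})$, and hence belongs to it.
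\end{proof}

\subsection{Graphs of bounded $N$-index}

Proposition \ref{propN0} fails for the operator $N$, even when the edge weights are multiplied by a constant.

\begin{theorem}\label{thmindex}
\begin{itemize}
\item[(i)] For each $t$ there is a constant $C_t$ such that every graph $G$ with $N$-index at most $t$ satisfies $\rk(G)\le C_t\sqrt{\alpha(G)}$.
\item[(ii)] Fix an integer $\kappa\ge1$. For all large $n$ there is a graph with at most $n$ nodes and $N$-index 2 whose Handelman rank, for node weights 1 and edge weights $\kappa$, is $\Omega(\sqrt n/\log^8n)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thmindex}(i)]
Put $d=t+2$ and $\alpha=\alpha(G)$. By duality, an affine function which is nonnegative on $N(K)$ agrees on $\{0,1\}^V$ with a sum $\sum_i(x_ig_i+(1-x_i)h_i)$, where the $g_i,h_i$ are affine and nonnegative on $K$ \cite{LS91}. On stable sets, $1-x_i-x_j=(1-x_i)(1-x_j)$ for $ij\in E$. By induction there is thus a polynomial
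$$F=\sum c_{I,J}\,x^I(1-x)^J=\sum_SF_Sx^S\in H_d,\qquad c_{I,J}\ge0,$$
which agrees with $\alpha-x(V)$ on all stable sets. We may drop the terms for which $I$ is not stable. By M\"obius inversion, $F$ and $\alpha-x(V)$ have the same coefficient of $x^S$ for every stable set $S$.

Let $\theta=1/(2d)$. Define $L(x^S)=\theta^{|S|}$ if $S$ is stable, and $L(x^S)=0$ otherwise. Then $L(F)\le\alpha$, while each remaining term has
$$L(x^I(1-x)^J)\ge\theta^{|I|}\bigl(2-(1+\theta)^{|J|}\bigr)\ge\theta^d/3.$$
So $\sum_S|F_S|\le2^d\sum c_{I,J}\le C\alpha$, where $C=3(4d)^d$. For each nonstable $S$ with $F_S\ne0$, choose an edge $e\subseteq S$ and add $|F_S|x^e-F_Sx^S\in H_d$ to $F$. We obtain
$$g=\alpha-x(V)+\sum_{e\in E}\pi_ex^e\in H_d,\qquad\pi\ge0,\qquad\sum_e\pi_e\le C\alpha.$$

The set $E_1=\{e:\pi_e>1\}$ has at most $C\alpha$ edges. Every subgraph of $(V,E_1)$ therefore has a node of degree at most $s=\lfloor\sqrt{2C\alpha}\rfloor$, and $E_1$ has an orientation with outdegrees at most $s$. Set $y_i=x_i\prod_{i\to j}(1-x_j)$. Then $g(y)\in H_{d(s+1)}$, and $y^e=0$ for $e\in E_1$. Hence
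$$\alpha-p_G=g(y)+\sum_{i\in V}\Bigl(y_i-x_i+\sum_{i\to j}x_ix_j\Bigr)+\sum_{e\in E\setminus E_1}(x^e-\pi_ey^e).$$
Each term of the two sums is a nonnegative function of at most $2(s+1)$ variables. So $\rk(G)\le d(s+1)$.
\end{proof}

The rest of this section proves (ii). We use flows in which every sink absorbs $M$ units and a root emits one unit. Linear reasoning shows that the number of sinks is at least $1/M$, but certificates of low degree cannot round this up to 1. We then couple two such systems so that the Lov\'asz-Schrijver proof uses each edge of a complete bipartite graph $M$ times.

The comparison of quadratic with linear growth in Lemma \ref{lemsigned} is borrowed from the lower bound of G\"o\"os, Jain and Watson \cite{GJW18} for Tseitin formulas on expanders. Related obstructions for counting sources and sinks appear in \cite{IP22}. Sherali-Adams refutations with restricted multipliers are studied in \cite{FMSV20,GHJ22}.

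\subsubsection{A signed measure on flows}

Set $M=4\kappa$. All constants may depend on $\kappa$, and asymptotics refer to $m\to\infty$. For large odd $m$, let $\Lambda$ be a cubic graph on $m+1$ nodes in which every set $T$ of at most half the nodes has at least $\eta|T|$ boundary edges. Such graphs exist with an absolute constant $\eta>0$ \cite{Bol88}. Choose a root $o$, let $U$ be the set of the other $m$ nodes, and orient the edges arbitrarily. A {\em flow} is a vector $\varphi\in\oZ^{E(\Lambda)}$. Its $\ell_1$-norm is $|\varphi|$, and its {\em excess} $\partial\varphi$ records inflow minus outflow at each node.

We need the usual pruning property of expanders.

\begin{lemma}\label{lemprune}
Let $F$ be a set of fewer than $\eta m/10$ edges. There is a set $T$ of at most $2|F|/\eta$ nodes such that the graph $\Lambda'$ obtained by deleting $F$ and $T$ is connected and has diameter $O(\log m)$.
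\end{lemma}

\begin{proof}
Put $m'=m+1$. Let $T$ be a largest set with $|T|\le m'/2$ which has at most $\eta|T|/2$ boundary edges outside $F$. Then $|T|\le2|F|/\eta$. Suppose that a nonempty set $S$ of at most half the nodes of $\Lambda'$ has at most $\eta|S|/2$ boundary edges in $\Lambda'$. By maximality, $m'/2<|T\cup S|\le(m'+|T|)/2$. Expansion of the complement of $T\cup S$ gives
$$\eta(m'-|T|)/2\le|F|+\eta(m'+|T|)/4,$$
so $|F|\ge\eta m'/10$, a contradiction. Thus $\Lambda'$ has expansion at least $\eta/2$ and degrees at most 3, which bounds its diameter.
\end{proof}

Let $q=\exp(-1/\log^2m)$, $R=\lceil\log^4m\rceil$ and $Z(d)=\sum_{\partial\varphi=d}q^{|\varphi|}$. For $a\ge1$, let $D_a$ consist of the vectors $d$ with $d_o=-1$ which have, on $U$, exactly $a$ entries $M$, exactly $Ma-1$ entries $-1$, and all other entries 0. These vectors have sum 0. Define a measure $\mu_a$, supported on the flows with $\partial\varphi\in D_a$, by
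$$\mu_a(\varphi)=\frac{q^{|\varphi|}}{|D_a|\,Z(0)}.$$
For an integer $k\ge3$ consider the signed measure
$$\mu=(1+\lambda)\mu_1-\lambda\mu_2+k^{-3/2}\mu_k,\qquad\lambda=1-\frac3{2M}.$$

\begin{lemma}\label{lemsigned}
\begin{itemize}
\item[(i)] For fixed $a$, the measure $\mu_a$ has total mass $1+o(1)$. It gives mass $m^{-\omega(1)}$ to the flows with $\max_e|\varphi_e|>R$.
\item[(ii)] For each sufficiently large constant $k$ there is $\varepsilon>0$ such that, for large $m$, $\mu(\mathcal E)\ge0$ for every set $\mathcal E$ defined by prescribing the flow on at most $\varepsilon m$ edges.
\end{itemize}
\end{lemma}

\begin{proof}
We use the following {\em shifting argument}. Let $\Lambda'$ be a connected subgraph of diameter $O(\log m)$. Let $d,d'$ be integer vectors of sum 0 and bounded $\ell_1$-norm which agree outside $\Lambda'$. Routing along shortest paths gives a flow $\psi$, supported on $\Lambda'$, with $\partial\psi=d'-d$ and $|\psi|=O(\log m)$. Adding $\psi$ is a bijection from the flows of excess $d$ to those of excess $d'$. It preserves the values outside $\Lambda'$ and changes $q^{|\varphi|}$ by a factor $1+O(1/\log m)$.

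(i) Shifting with $\Lambda'=\Lambda$ gives $Z(d)=(1+o(1))Z(0)$ for $d\in D_a$, which is the first claim. Let $Z_e$ be the analogue of $Z$ for the graph $\Lambda$ with the edge $e$ deleted. The numbers $Z_e(d)$ are the Fourier coefficients of the function $\prod_{uv\ne e}P(\vartheta_v-\vartheta_u)$ on the torus, where $P(\vartheta)=\sum_{j\in\oZ}q^{|j|}\exp(\mathrm ij\vartheta)$ is the Poisson kernel. This function is positive, so $Z_e(d)\le Z_e(0)\le Z(0)$ for all $d$. Hence $\mu_a(\varphi_e=j)\le q^{|j|}$. Summing over $e$ and $|j|>R$ gives the second claim.

(ii) Apply Lemma \ref{lemprune} to the prescribed edges together with the three edges at $o$. Then $o\in T$ and $s:=|T|-1=O(\varepsilon m)$. By partitioning $\mathcal E$, we may assume that it prescribes the flow on exactly the edges outside $\Lambda'$. It then determines the excess on $T$. We may also assume that $\mu_2(\mathcal E)>0$. So the excess is $-1$ at $o$, and on $T\setminus\{o\}$ it has $j\le2$ entries $M$, $i\le2M-1$ entries $-1$, and all other entries 0.

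By shifting, there is $A>0$ such that
$$\sum_{\varphi\in\mathcal E,\ \partial\varphi=d}q^{|\varphi|}=(1+o(1))\,A\,Z(0)$$
for all $d\in D_1\cup D_2\cup D_k$ with these values on $T$. Put $Q(a)=(a)_j(Ma-1)_i$ and $r=(M+1)a-1$. The fraction of the vectors in $D_a$ with these values on $T$ is $Q(a)(m-s)_{r-i-j}/(m)_r$, read as 0 if $Q(a)=0$. Hence, for $a\in\{1,2,k\}$ and uniformly in $\mathcal E$,
$$\mu_a(\mathcal E)=A\,m^{-i-j}\,Q(a)\,\bigl(1+O_k(\varepsilon)+o(1)\bigr).$$
There are finitely many pairs $(i,j)$, and $\varepsilon$ is chosen after $k$. So it suffices to show that
$$(1+\lambda)Q(1)-\lambda Q(2)+k^{-3/2}Q(k)>0.$$
For $(i,j)=(0,0)$, $(0,1)$ and $(1,0)$, the first two terms add up to $1$, $1-\lambda>0$ and $M-1-\lambda M=\frac12$, respectively. For $i+j\ge2$ they are bounded independently of $k$, while $Q(k)\ge(k-1)^2$. So the sum is positive for large $k$.
\end{proof}

\subsubsection{The graph}

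A {\em state} at a node $v$ of $\Lambda$ is an assignment $\sigma$ of integers in $[-R,R]$ to the three edges at $v$ whose excess $\partial\sigma$ at $v$ lies in $\{-1,0,M\}$ if $v\in U$, and in $\{-1,0\}$ if $v=o$. There are $O(R^2)$ states at each node. A state is {\em active} if $v\in U$ and $\partial\sigma=M$, or if $v=o$ and $\partial\sigma=-1$. Take variables $z_{v\sigma}$ and $c_v$, and consider the equations
\begin{align}
c_v+\sum_{\sigma\text{ active}}z_{v\sigma}&=1&&(v\in V(\Lambda)),\label{eqa}\\
\sum_{\sigma:\,\sigma_e=j}z_{u\sigma}+\sum_{\tau:\,\tau_e\ne j}z_{v\tau}&=1&&(e=(u,v)\in E(\Lambda),\ |j|\le R).\label{eqb}
\end{align}
Multiplying (\ref{eqb}) by $j$ and summing over $j$ gives $\sum_\sigma\sigma_ez_{u\sigma}=\sum_\tau\tau_ez_{v\tau}$. Summing over $e$ gives $\sum_{v,\sigma}(\partial\sigma)z_{v\sigma}=0$. Together with (\ref{eqa}), this shows that
\begin{equation}\label{count}
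M\sum_{u\in U}(1-c_u)-(1-c_o)=\sum_{u\in U}\ \sum_{\sigma:\,\partial\sigma=-1}z_{u\sigma}
\end{equation}
is a linear combination of (\ref{eqa}) and (\ref{eqb}) with coefficients of absolute value at most $R$.

Replace each equation $\xi_1+\dots+\xi_r=1$ in (\ref{eqa}) and (\ref{eqb}) by the {\em short equations}
$$\zeta_{l-1}+\xi_l+\bar\zeta_l=1\quad(1\le l\le r),\qquad\zeta_l+\bar\zeta_l=1\quad(1\le l<r).$$
Here the $\zeta_l,\bar\zeta_l$ are new variables, and $\zeta_0$ and $\bar\zeta_r$ are omitted. The original equation is the sum of the first group minus the sum of the second. Let $G_0$ be the graph whose nodes are all these variables, two of them being adjacent if they occur in a common short equation. There are $O(mR^3)$ short equations, and each defines a clique $C$ with at most three nodes. Let $S$ be the sum of their slacks $1-x(C)$.

The graph $G$ is built from two copies of $G_0$, with data $U,o,S$ and $U',o',S'$.
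\begin{itemize}
\item For each $v\in U\cup U'$ add a node $y_v$. Join it to $c_{o'}$ if $v\in U$, and to $c_o$ if $v\in U'$.
\item For all $u\in U$ and $v\in U'$ add three nodes $g_{uv}=g_{vu}$, $h_{uv}$ and $h_{vu}$, and the edge $y_uy_v$.
\item For each ordered pair $(u,v)\in(U\times U')\cup(U'\times U)$ add the edge $y_vh_{uv}$ and the triangle $\{g_{uv},h_{uv},c_u\}$. Let $s_{uv}=1-g_{uv}-h_{uv}-c_u$ be the slack of this triangle.
\end{itemize}
Define $b$ and $w$ by the identity
\begin{equation}\label{ineq}
b-w^Tx=M\sum_{u\in U,\,v\in U'}(g_{uv}+s_{uv}+s_{vu})+mR\,(S+S')-\sum_{v\in U\cup U'}y_v.
\end{equation}
The weights are positive integers with sum $O(m^2R^4)$, and each $y_v$ has weight 1.

A flow $\varphi$ assigns values to the nodes of $G_0$ as follows. Set $z_{v\sigma}=1$ if $\varphi$ restricts to $\sigma$ at $v$, and $z_{v\sigma}=0$ otherwise. Define $c_v$ by (\ref{eqa}), and put $\zeta_l=\xi_1+\dots+\xi_l$ and $\bar\zeta_l=1-\zeta_l$. The left-hand side of (\ref{eqb}) is at most 1 for every flow, so all values are 0 or 1. Call $\varphi$ {\em regular} if it restricts to a state at every node. In that case all short equations hold, so the values describe a stable set of $G_0$.

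\begin{lemma}\label{lemvalid}
The inequality $w^Tx\le b$ is valid for $N^2(\FR(G))$, and $b=\alpha(G,w)$.
\end{lemma}

\begin{proof}
All the slacks above are nonnegative on $K=N(\FR(G))$. By (\ref{count}), so is the function
$$M\sum_{u\in U}(1-c_u)-(1-c_o)+RS.$$
Fix a point of $N(K)$ and its bilinear form. For $v\in U'$, pair this function with $y_v$. We have $1-c_u=g_{uv}+h_{uv}+s_{uv}$, and $y_v$ is adjacent to $h_{uv}$ and to $c_o$. So (\ref{Nop}) gives, at the fixed point,
$$y_v\le M\sum_{u\in U}\bigl(\langle y_v,g_{uv}\rangle+s_{uv}\bigr)+RS.$$
The same holds with the two copies exchanged. Moreover, $\langle g_{uv},1-y_u-y_v\rangle\ge0$, so by symmetry of the form $\langle y_u,g_{uv}\rangle+\langle y_v,g_{uv}\rangle\le g_{uv}$. Summing over $v\in U\cup U'$ shows that (\ref{ineq}) is nonnegative.

Now take the zero flow in both copies. It is regular and gives $c_v=1$ for all $v$. With all variables $g,h,y$ equal to 0, we get a stable set at which (\ref{ineq}) vanishes.
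\end{proof}

\begin{proof}[Proof of Theorem \ref{thmindex}(ii)]
Let $\widehat G$ arise from $G$ by replacing each node $i$ by $w_i$ pairwise nonadjacent twins. It has $O(m^2\log^{16}m)$ nodes, and $\alpha(\widehat G)=b$. Each choice of one twin per node induces a copy of $G$, and the inequality of Lemma \ref{lemvalid} for this copy is valid for $N^2(\FR(\widehat G))$. Averaging over all choices gives $\sum_ix_i\le b$. So $\widehat G$ has $N$-index at most 2.

Fix $k>(40\kappa)^2$ and $\varepsilon$ as in Lemma \ref{lemsigned}(ii). Suppose that
$$f=b-\sum_{i\in V(\widehat G)}x_i+\kappa\sum_{ij\in E(\widehat G)}x_ix_j\in H_t\quad\text{for some }t\le\varepsilon m/6.$$
A pair of flows $(\varphi,\varphi')$ assigns values to the two copies of $G_0$. Extend them by
$$y_v=1-c_v,\qquad g_{uv}=y_uy_v,\qquad h_{uv}=y_u(1-y_v),$$
and give twins equal values. Each variable then depends on at most six flow values. So each generator of $H_t$ becomes the indicator function of a disjoint union of sets $\mathcal E\times\mathcal E'$, with $\mathcal E$ and $\mathcal E'$ as in Lemma \ref{lemsigned}(ii). Therefore $\int f\,d(\mu\otimes\mu)\ge0$.

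Let $\varphi$ and $\varphi'$ lie in the supports of $\mu_a$ and $\mu_{a'}$ and have all values in $[-R,R]$. They are regular, and $c_o=c_{o'}=0$. All slacks in (\ref{ineq}) vanish. The only edges with both ends equal to 1 are $aa'$ edges of the form $y_uy_v$; these are not multiplied in $\widehat G$, since their ends have weight 1. Thus
$$f=(M+\kappa)aa'-a-a'.$$
By Lemma \ref{lemsigned}(i), the remaining pairs of flows contribute $o(1)$ to the integral, because $|f|$ is bounded by a polynomial in $m$. Hence
$$\int f\,d(\mu\otimes\mu)=(M+\kappa)\theta^2-2\theta(1+k^{-3/2})+o(1),$$
where
$$\theta=(1+\lambda)-2\lambda+k^{-1/2}=\frac3{2M}+k^{-1/2}.$$
Since $(M+\kappa)\theta=\frac{15}8+5\kappa k^{-1/2}<2$, the integral is negative for large $m$. This is a contradiction, so the Handelman rank exceeds $\varepsilon m/6$.

By Proposition \ref{proporder3}, the $N$-index of $\widehat G$ is then exactly 2. Choosing $m$ of order $\sqrt n/\log^8n$ completes the proof.
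\end{proof}

\end{document}
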